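# BROWNIAN NOISE AND THE EXISTENCE OF OPTIMAL SEARCH PLANS FOR NON-MARKOV TARGETS

Claude

*Autonomous unpublished manuscript*

In continuous time, the best search for a moving target may concentrate effort on a null set, so that no optimal allocation function exists. We prove that additive Brownian noise of any constant intensity prevents this. The target may be carried by a random, non-Markov velocity field, its detectability may change at random, and the detection function need not be exponential. We assume a normal error in the initial position, $C^2$ cost and budget, and curvature bounds on the detection function. The velocity field must be smooth in space, and the law of velocity and detectability must be insensitive to small changes of clock. An optimal allocation function then exists and is unique. We also prove that existence can fail for Gaussian motions that are smoother than Brownian motion, and for ones that are rougher. In particular, for a stationary Gaussian target with covariance $\exp(-|t-s|^\alpha)$ and exponential detection, an optimal allocation function exists for all admissible $C^2$ costs and budgets if and only if $\alpha=1$.

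**1. Introduction.** We study the allocation of search effort over $\mathbf R^n$ and an interval of time, subject to a budget at each instant. The question is whether the largest probability of detecting a moving target is attained by an allocation function, that is, by a density of effort.

The conditions that such a function must satisfy have long been known. Hellman [9] derived necessary conditions for diffusions, and Saretsalo [12] did so for more general Markov processes. Brown [4] solved the problem in discrete time and space. Stone [14] gave necessary and sufficient conditions for concave detection functions and almost arbitrary motion, and Stromquist and Stone [16] obtained these from a general multiplier rule.

The last paper leaves existence and uniqueness open. It reports that L. K. Arnold had found problems in which the conditions have no solution, the best searches appearing to put their effort on null sets. The published existence theorems that we know concern stationary targets [13], motions reducible to that case [15], and discrete time.

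Theorem 1 proves existence and uniqueness without a Markov property and without exponential detection. Under assumptions (A)–(D) below, any positive amount of Brownian noise excludes Arnold's phenomenon. For example, one may take a random track with any distribution having finite second moments of position, velocity and acceleration, and add to it an arbitrarily small normal error and Brownian motion.

Theorems 2 and 3 show that randomness alone does not explain this. If the paths are smoother than Brownian paths, effort can alternate between places faster than the target can respond, and it may shrink to one point at each instant. If they are rougher, the target averages over fine spatial detail, and effort may shrink to a fixed Cantor set. We construct both kinds of example for classes of Gaussian targets with $C^2$ data. In §4 we exhibit a one-parameter family in which Brownian roughness is the only value that escapes both.

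The proof of Theorem 1 adapts two ideas from the study of pressure in incompressible flow by Brenier [3] and by Ambrosio and Figalli [1]. One compares an optimizer with its shifts in space and time, and one recovers the pressure from a momentum balance. Cardaliaguet, Mészáros and Santambrogio [5] carried this method to mean field games with density constraints; see also [10]. Those problems have no noise. With noise, Baradat [2] obtained a pressure as a distribution. Here search effort plays the part of the pressure. Our momentum balance is linear in the conditional probability of detection given the path, which is why it can be averaged over non-Markov motions. The last step uses a theorem of De Philippis and Rindler [8]. The counterexamples use chattering controls [17], local nondeterminism [7], and the smoothing effect of irregular paths (compare [6]).

Two limits should be noted. Theorem 1 does not treat noise whose intensity varies with position. The counterexamples use specially constructed costs, and they do not decide the case in which both cost and sweep width are constant.

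**2. Existence and uniqueness.** Let $\mathbf Z=\mathbf R^n\times[0,T]$. Integrals of functions on $\mathbf Z$ are over $\mathbf Z$ unless otherwise indicated, and $\nabla$, $\Delta$ and div act on the space variable. Let $\Psi$ be the set of Borel functions $\psi:\mathbf Z\to[0,\infty)$ with

$$\int_{\mathbf R^n}c(y,t)\psi(y,t)\,dy\le m(t)\quad\text{for a.e. }t.\tag{1}$$

The target has position $X_t$ and a random sweep width $W(t)\in[0,1]$. (A known positive factor in the sweep width, depending on position and time, can be absorbed in $c$.) Define the *exposure*, the probability of detection, and its supremum by

$$\zeta(\psi)=\int_0^TW(t)\psi(X_t,t)\,dt,\qquad P[\psi]=E\,b(\zeta(\psi)),\qquad P^*=\sup_\Psi P.$$

We make the following assumptions on the data.

(A) The function $b:[0,\infty)\to[0,1]$ is $C^2$, with $b(0)=0$, $b'>0$, $z^2b''(z)$ bounded, and $b''\le-\kappa(b')^2$ for some $\kappa>0$.

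(B) The cost $c$ is positive and $C^2$ on $\mathbf Z$, and constant for large $|y|$. The budget $m$ is $C^2$ on $[0,T]$ and positive on $(0,T)$.

Assumption (A) holds, for example, for $1-e^{-z}$, $z/(1+z)$ and $1-e^{-z-z^2/4}$.

In all our models the densities $p_t$ of $X_t$ are uniformly bounded. Hence $E\zeta(|f|)\le C\min(\|f\|_1,\|f\|_2)$, and $P$ is Lipschitz in both norms. The kernel $d(\psi)=d(\psi,\cdot,\cdot)$ of [16] is defined by

$$\int d(\psi)f=E[b'(\zeta(\psi))\,\zeta(f)]\quad\text{for }f\in L^1(\mathbf Z).\tag{2}$$

It satisfies $0\le d(\psi,y,t)\le b'(0)p_t(y)$, and concavity gives

$$P[\psi']\le P[\psi]+\int d(\psi)(\psi'-\psi).\tag{3}$$

We now describe the motion. A *scenario* is a random triple $S=(x_0,\beta,W)$ consisting of a point, a Borel vector field on $\mathbf Z$, and the sweep width. The target obeys

$$dX_t=\beta(X_t,t)\,dt+\sigma\,dB_t,\qquad X_0=x_0+\xi.\tag{4}$$

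Here $\sigma>0$ is constant, $B$ is a standard Brownian motion, $\xi$ is a nondegenerate normal vector, and $S,\xi,B$ are independent. The searcher does not observe $S$, so $X$ is in general not Markov.

Let $H$ denote Hellinger distance, $H(Q,Q')^2=\int(\sqrt{dQ}-\sqrt{dQ'})^2$.

(C) The field $\beta$ is smooth in $y$, and each $y$-derivative of order at least one is bounded by a nonrandom constant. Also $E|x_0|^2+E\int_0^T|\beta(0,t)|^2dt<\infty$, and $EW(t)$ is bounded away from zero on compact subsets of $(0,T)$.

(D) Let $\chi\in C_c^\infty(0,T)$, and let $\theta_h$ be its flow: $\partial_h\theta_h=\chi(\theta_h)$, $\theta_0(t)=t$. For small $h$ one can define, jointly with $S$, a scenario $S^h=(x_0,\beta^h,W^h)$ that satisfies (C), whose law is within Hellinger distance $O(|h|)$ of the law of $S$, and for which

$$W^h(\theta_h(t))=W(t),\qquad E\int_0^T\sup_y|\beta^h(y,\theta_h(t))-\beta(y,t)|^2dt=O(h^2).\tag{5}$$

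Thus (D) allows gradual changes of velocity at any time, and abrupt changes at uncertain times. It is checked for standard models in §4.

THEOREM 1. *Let the target move according to (4), and assume (A)–(D). Then there is a $\psi^*\in\Psi$ with $P[\psi^*]=P^*$. It is unique up to null sets.*

The proof uses four lemmas. By rescaling space we take $\sigma=1$. Given $S$ and $B$, the map $\xi\mapsto X_t$ is a diffeomorphism, and its derivatives and those of its inverse have nonrandom bounds. In particular, the density of $X_t$ given $S$ has a nonrandom bound. Also $E\sup_t|X_t|^2<\infty$.

We use two kinds of one-parameter groups of maps of $\mathbf Z$. A *clock change* is

$$\Phi_h(y,t)=(a_h(t)y,\theta_h(t)),\qquad a_h=\sqrt{\theta_h'},$$

with $S^h$ as in (D) and $(S,S^h)$ independent of $(\xi,B)$. The factor $a_h$ is the usual Brownian scaling. A *translation* is $\Phi_h(y,t)=(y+h\mathbf e,t)$ for a unit vector $\mathbf e$; in this case we put $\theta_h(t)=t$, $a_h=1$ and $S^h=S$.

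In both cases let $X^h$ be the path whose graph is the image under $\Phi_h$ of the graph of $X$. For a functional $G$ of $(S,X)$ write $G^h=G(S^h,X^h)$. Constants may depend on the group, and $h$ is always small.

LEMMA 1. *If $G$ and $G^h$ are square integrable, then*
$$|EG^h-EG|\le C|h|\big(E[G^2]+E[(G^h)^2]\big)^{1/2}.$$

PROOF. Define a Brownian motion $B^h$ by $B^h_{\theta_h(t)}=\int_0^ta_h\,dB$. We claim that

$$dX^h_s=[\beta^h(X^h_s,s)+e_s]\,ds+dB^h_s,\qquad E\int_0^T|e_s|^2ds\le Ch^2.\tag{6}$$

For a translation, $e_t=\beta(X_t,t)-\beta(X_t+h\mathbf e,t)$, so that $|e_t|\le C|h|$. For a clock change,

$$e_{\theta_h(t)}=a_h^{-1}\beta(X_t,t)+a_h^{-2}a_h'X_t-\beta^h(a_hX_t,\theta_h(t)).$$

Since $a_h-1$ and $a_h'$ are $O(|h|)$, the claim follows from (C) and (5).

Condition on $(S,S^h)$. By Girsanov's theorem, the relative entropy of the law of $X^h$ with respect to the law of a target with scenario $S^h$ is at most the conditional mean of $\frac12\int|e_s|^2ds$, plus $O(h^2)$ for the shift of $\xi$ in a translation. Relative entropy dominates $H^2$. By (D) and the triangle inequality, the laws of $(S^h,X^h)$ and $(S,X)$ are therefore within Hellinger distance $C|h|$. The Cauchy–Schwarz inequality finishes the proof.

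By (A), $e^{\kappa b}$ is concave, and so

$$b\Big(\frac{z+z'}2\Big)\ge\frac{b(z)+b(z')}2+\frac1\kappa\log\cosh\frac{\kappa(b(z)-b(z'))}2.$$

Applying this to the average of $\psi,\psi'\in\Psi$ gives

$$E\big[b(\zeta(\psi))-b(\zeta(\psi'))\big]^2\le C\,(2P^*-P[\psi]-P[\psi']).\tag{7}$$

Now $b$ is strictly increasing and $E\zeta(\psi)$ is bounded on $\Psi$. Hence the exposures of all maximizing sequences converge in probability to one finite random variable $\zeta^*$.

LEMMA 2. *Let $\psi\in\Psi$ satisfy $P[\psi]\ge P^*-\epsilon$, and let $F=b(\zeta(\psi))$. Then $E(F^h-F)^2\le C(h^2+\epsilon)$, where $C$ does not depend on $\psi$.*

PROOF. Transport the expenditure $c\psi$ by setting

$$\psi_h(y,t)=\frac{m(t)}{m(\theta_h(t))}\,\frac{a_h(t)^n}{c(y,t)}\,(c\psi)(\Phi_h(y,t)),$$

where the first ratio is $1$ if $\theta_h(t)=t$. Then $\psi_h\in\Psi$. Changing the time variable gives $\zeta(\psi_h)=\zeta(r_h\psi)^h$, where

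$$r_h\circ\Phi_h=\frac m{m\circ\theta_h}\,\frac{c\circ\Phi_h}c\,a_h^{n-2}.$$

By (B), $r_h=1+hr+O(h^2)$ uniformly on $\mathbf Z$, for a bounded function $r$. Both $zb'(z)$ and $z^2b''(z)$ are bounded. Thus $R=b'(\zeta(\psi))\zeta(r\psi)$ is bounded, and Taylor's formula gives

$$b(\zeta(\psi_h))=F^h+hR^h+O(h^2)\tag{8}$$

uniformly over paths and plans.

Let $D^2=E(F^h-F)^2+E(F^{-h}-F)^2$. The variable $F$ depends only on $(W,X)$, on which the maps $\Phi_h$ act as a group. So $G=F^h-F$ is a functional of $(W,X)$, and $G^{-h}=F-F^{-h}$. By (8) and Lemma 1,

$$2P[\psi]-P[\psi_h]-P[\psi_{-h}]=(EG^{-h}-EG)-h(ER^h-ER^{-h})+O(h^2)\le C(|h|D+h^2).$$

Apply (7) to the pairs $(\psi,\psi_h)$ and $(\psi,\psi_{-h})$, add, and use (8) again. We obtain $D^2\le C(\epsilon+|h|D+h^2)$, which proves the lemma.

Fix a cylinder $K$, the product of a closed ball and a closed subinterval of $(0,T)$. Constants may now depend on $K$. A *test field* is a smooth map $V:\mathbf Z\to\mathbf R^n$ with support in the interior of $K$. Put

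$$I(V)=\int_0^TV(X_t,t)\cdot(dX_t-\beta(X_t,t)\,dt),\qquad J(V)=E[b(\zeta^*)I(V)].$$

Thus $I(V)$ is an Itô integral against $B$, and $EI(V)^2\le C\|V\|_2^2$.

LEMMA 3. *For every test field, $|J(\Delta V)|\le C\|\nabla V\|_2$ and $|J(\partial_tV)|\le C\|V\|_\infty$.*

PROOF. Let $\|V\|$ mean $\|V\|_2$ for a translation and $\|V\|_\infty$ for a clock change. As a limit in probability of Riemann sums, $I(V)$ can be defined as one functional under the laws of both $(S,X)$ and $(S^h,X^h)$. By (6),

$$I(V)^h=I(a_h\,V\circ\Phi_h)+\int_0^TV(X^h_s,s)\cdot e_s\,ds.$$

This differs from $I(V\circ\Phi_h)$ by at most $C|h|\|V\|$ in $L^2$. For translations we use here the pointwise bound on $e$.

Let $F$ be as in Lemma 2. Applying Lemma 1 to $FI(V)$, and then Lemma 2, we get

$$\big|E[FI(V\circ\Phi_h)]-E[FI(V)]\big|\le C(|h|+\sqrt\epsilon)\|V\|.$$

Along a maximizing sequence this yields

$$|J(V\circ\Phi_h)-J(V)|\le C|h|\|V\|.\tag{9}$$

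For translations, (9) gives $|J(\partial_iV)|\le C\|V\|_2$. Replace $V$ by $\partial_iV$ and sum over $i$ to obtain the first bound. For the second, take $\chi=1$ on the time interval of $K$, so that $V\circ\Phi_h(y,t)=V(y,t+h)$ for small $h$.

The next lemma is the momentum balance.

LEMMA 4. *There is an integrable $g\ge0$ on $\mathbf Z$ with the following property. If $\phi_k\ge0$ are smooth and compactly supported, and $\zeta(\phi_k)\to\zeta^*$ in probability, then for every test field*

$$\limsup_k\Big|\int d(\phi_k)\,V\cdot\nabla\phi_k-J\big(\partial_tV-\tfrac12\Delta V\big)\Big|\le C\Big(\int g\,(|V|^2+|\nabla V|^2)\Big)^{1/2}.$$

PROOF. Fix $\phi=\phi_k$ and $\omega\in\mathbf R$. Write $\zeta=\zeta(\phi)$, and let $\zeta_t$ be the exposure accumulated by time $t$. Condition on $S$, which makes $X$ Markov. Let $p(\cdot,t)$ be the conditional density of $X_t$, and put

$$u(y,t)=p(y,t)\,E[e^{i\omega\zeta_t}\mid S,X_t=y],\qquad v(y,t)=E[e^{i\omega(\zeta-\zeta_t)}\mid S,X_t=y].$$

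By (C), these functions are smooth in $y$, with $p>0$ and $|u|\le p\le C$. Let $L=\frac12\Delta+\beta\cdot\nabla$. The Kolmogorov equations

$$\partial_tp=L^*p,\qquad\partial_tu=L^*u+i\omega W\phi u,\qquad\partial_tv+Lv+i\omega W\phi v=0$$

hold in the sense of absolute continuity in $t$, and may be differentiated in $y$. Itô's formula gives

$$e^{i\omega\zeta}=v(X_0,0)+\int_0^TN_t\cdot dB_t,\qquad N_t=e^{i\omega\zeta_t}\nabla v(X_t,t).$$

Test the equation for $u$ against $V\cdot\nabla v$, and use the gradient of the equation for $v$. The result is

$$\int i\omega Wuv\,V\cdot\nabla\phi=\int u\Big(\nabla v\cdot\big[(\partial_t+L)V-(V\cdot\nabla)\beta\big]+\sum_j\nabla V_j\cdot\nabla\partial_jv\Big).$$

Integrate the last sum by parts and average over $S$. This gives

$$E[i\omega e^{i\omega\zeta}\zeta(V\cdot\nabla\phi)]=E\big[e^{i\omega\zeta}I\big(\partial_tV-\tfrac12\Delta V\big)\big]+\mathcal R,\tag{10}$$

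where

$$\mathcal R=E\int\nabla v\cdot\big[u(\beta\cdot\nabla)V-u(V\cdot\nabla)\beta-(\nabla u\cdot\nabla)V\big].$$

To bound $\mathcal R$, compute

$$(\partial_t-L^*)\frac{|u|^2}p=-p\Big|\nabla\frac up\Big|^2,\qquad(\partial_t-L^*)(p\log p)=-\frac{|\nabla p|^2}{2p}-p\operatorname{div}\beta.$$

Both $|u|^2/p$ and $p\log p$ are bounded. Testing against a nonnegative cutoff equal to $1$ on $K$, and using $|u|\le p$, we find that $E\int_K|\nabla u|^2/p\le C$, independently of $\phi$ and $\omega$. The Cauchy–Schwarz inequality now gives

$$|\mathcal R|^2\le C\,E\int_0^T|N_t|^2\,(|V|^2+|\nabla V|^2)(X_t,t)\,dt.\tag{11}$$

We pass from $e^{i\omega z}$ to $b$. Pólya's theorem [11] states that an even continuous function which is convex on $(0,\infty)$ and tends to zero at infinity is the Fourier transform of a finite positive measure. Hence

$$b(\infty)-b(|z|)=\int e^{i\omega z}\,\nu(d\omega)$$

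for such a measure $\nu$. Integrate (10) against $-e^{-\delta\omega^2}\nu(d\omega)$. This replaces $e^{i\omega z}$ by a Gaussian mollification of $b(|z|)-b(\infty)$. The constant has no effect, because $I$ has mean zero. Let $\delta\to0$. The corner at $z=0$ has no effect, because $\zeta(V\cdot\nabla\phi)=0$ whenever $\zeta(\phi)=0$. By (2) and (11),

$$\Big|\int d(\phi)V\cdot\nabla\phi-E\big[b(\zeta)I\big(\partial_tV-\tfrac12\Delta V\big)\big]\Big|^2\le C\int\nu(d\omega)\,E\int_0^T|N_t|^2(|V|^2+|\nabla V|^2)(X_t,t)\,dt.$$

Finally let $k\to\infty$. For each $\omega$, $e^{i\omega\zeta(\phi_k)}\to e^{i\omega\zeta^*}$ in $L^2$. By Itô's isometry and bounded convergence, the integrands $N$ converge in mean square over frequency, sample point and time. Their limit $N^*$ is determined by $\zeta^*$. The finite measure

$$A\mapsto\int\nu(d\omega)\,E\int_0^T|N^*_t|^2\,1_A(X_t,t)\,dt$$

vanishes on null sets of $\mathbf Z$, because $X_t$ has a density. Its density is the required $g$.

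PROOF OF THEOREM 1. *Step 1: a maximizing sequence.* For $\eta>0$, the continuous, strongly concave functional $P[\psi]-\frac\eta2\int\psi^2$ has a maximizer $\psi_\eta$ on the closed convex set $\Psi\cap L^2$. This set is $L^1$-dense in $\Psi$. Therefore $P[\psi_\eta]\to P^*$ and $\eta\int\psi_\eta^2\to0$ as $\eta\to0$.

The first-order condition says that $\psi_\eta$ is the $L^2$ projection of $d(\psi_\eta)/\eta$ on $\Psi\cap L^2$. That is,

$$\eta\psi_\eta=\big(d(\psi_\eta)-\lambda_\eta(t)c\big)^+,\tag{12}$$

where $\lambda_\eta(t)$ is the least nonnegative number for which (1) holds at $t$. Clearly $\lambda_\eta\le C$. Integrating $\lambda_\eta c+\eta\psi_\eta\ge d(\psi_\eta)$ over a ball gives

$$\lambda_\eta(t)\int_{|y|\le\ell}c\,dy\ge b'(\ell)\big[EW(t)-\Pr\{\zeta(\psi_\eta)>\ell\}-\Pr\{|X_t|>\ell\}\big]-C\eta.$$

Take $\ell$ large. Then $\lambda_\eta\ge\lambda_0>0$ on the time interval of $K$, for all small $\eta$.

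Along a sequence $\eta\to0$, the functions $\psi_\eta$ and $\lambda_\eta\psi_\eta$ converge vaguely to measures $\mu$ and $\pi$ on $\mathbf Z$. The time marginal of $c\mu$ is at most $m(t)\,dt$. Also $\pi\le C\mu$, and $\pi\ge\lambda_0\mu$ in the interior of $K$.

*Step 2: an inequality for $\pi$.* We first check that $\nabla d(\psi_\eta)$ is locally square integrable for $0<t<T$. Given $S$, let $q(\cdot,t)$ be the density of $X_t$ weighted by the bounded variable $b'(\zeta(\psi_\eta))$. Then $q\le C$ and $d(\psi_\eta)=E[Wq]$. For a smooth $f$ supported in a fixed compact subset of $\mathbf R^n\times(0,T)$, Itô's formula gives

$$\int_0^T(\partial_t+L)f(X_t,t)\,dt=-I(\nabla f).$$

Multiplying by the weight and taking conditional means, we obtain

$$\Big|\int q\,\big(\partial_t+\tfrac12\Delta\big)f\Big|\le C\,(1+\|\beta(0,\cdot)\|_2)\,\|\nabla f\|_2.$$

So $(\partial_t-\frac12\Delta)q$ is locally the divergence of an $L^2$ field. The interior energy estimate for the heat equation bounds $\nabla q$ locally in $L^2$ by $C(1+\|\beta(0,\cdot)\|_2)$. Averaging over $S$ proves the assertion.

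By (12), $\nabla\psi_\eta$ is also locally square integrable, and

$$d(\psi_\eta)\nabla\psi_\eta=\lambda_\eta c\,\nabla\psi_\eta+\tfrac\eta2\nabla(\psi_\eta^2).$$

Hence, for every test field,

$$\int d(\psi_\eta)\,V\cdot\nabla\psi_\eta\to-\int\operatorname{div}(cV)\,d\pi.$$

The map $\psi\mapsto d(\psi)$ is continuous from $L^1$ to $L^2$, by (2) and the uniform bound on $d$. By cutting off and mollifying $\psi_\eta$, we can thus choose smooth, compactly supported $\phi_\eta\ge0$ with

$$\|\phi_\eta-\psi_\eta\|_1+\|d(\phi_\eta)\nabla\phi_\eta-d(\psi_\eta)\nabla\psi_\eta\|_{L^1(K)}\le\eta.$$

Lemma 4 applies to $\phi_\eta$. Together with Lemma 3, it gives

$$\Big|\int c\operatorname{div}V\,d\pi\Big|\le C\|V\|_\infty+C\Big(\int_K(1+g)|\nabla V|^2\Big)^{1/2}.\tag{13}$$

*Step 3: absolute continuity.* By (13) and the Hahn–Banach theorem,

$$\int c\operatorname{div}V\,d\pi=\int V\cdot d\tau+\int M:\nabla V.$$

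Here $\tau$ is a finite vector measure and $M$ is a matrix field with $\int_K|M|^2/(1+g)<\infty$. In particular $M\in L^1(K)$.

Write $c\pi=\pi_t(dy)\,dt$. Write $\tau$ as $\tau_t(dy)\,dt$ plus a measure carried by a null set of times. Take $V(y,t)=U(y)k(t)$, with $k$ arbitrary and $U$ in a countable $C^1$-dense family, and compare absolutely continuous parts in $t$. We find that, for a.e. $t$, the matrix measure

$$\mathcal M_t=\pi_t\,\mathrm{Id}-M(\cdot,t)\,dy$$

has divergence $-\tau_t$ in the open ball.

De Philippis and Rindler [8] proved the following. *If an $n\times n$ matrix measure $\mathcal M$ on an open subset of $\mathbf R^n$ has a measure as its divergence, then $d\mathcal M/d|\mathcal M|$ has rank less than $n$ almost everywhere with respect to the singular part of $|\mathcal M|$.*

The singular part of $\mathcal M_t$ is a scalar measure times the identity, so it must vanish. Thus $\pi$, and with it $\mu$, is absolutely continuous inside $K$. The cylinder was arbitrary, and $\mu$ has no mass at $t=0$ or $t=T$. Therefore $\mu$ has a density $\psi^*\in\Psi$.

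*Step 4: optimality.* Let $\phi\ge0$ be smooth and compactly supported. The change of variables $\xi\mapsto X_t$ in (2) shows that $d(\phi,\cdot,t)$ is continuous and vanishes at infinity. Since $\int\psi_\eta\,dy$ is uniformly bounded in $t$ and $\eta$, the vague convergence extends to test functions in $L^1([0,T];C_0(\mathbf R^n))$. By (3),

$$P^*\le P[\phi]+\int d(\phi)(\psi^*-\phi)\le P[\psi^*]+C\|\psi^*-\phi\|_1.$$

Letting $\phi\to\psi^*$ in $L^1$ shows that $\psi^*$ is optimal.

*Step 5: uniqueness.* Let $f$ be the difference of two optimal plans. By (7), $\zeta(f)=0$ almost surely. Given $S$, the law of $X$ is equivalent to the law of $\xi+B+\gamma$ for every smooth path $\gamma$. Hence

$$\int_0^TEW(t)\,\bar f(\gamma_t,t)\,dt=0,\qquad\text{where }\bar f(y,t)=Ef(y+\xi+B_t,t).$$

By dominated convergence this also holds for step functions $\gamma$. Let $\gamma$ equal $y$ on an interval and tend to infinity elsewhere. Since $y$ and the interval are arbitrary and $EW>0$, we get $\bar f=0$ a.e. Convolution with a normal density is injective, so $f=0$ a.e. This proves the theorem.

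*Note.* Clock changes were needed only near the time interval of $K$. So $m$ may be any bounded nonnegative function that is positive and $C^2$ on an open set of times of full measure, and (D) is needed only for $\chi$ supported in that set. This admits jumps in the budget and maneuvers at finitely many known times.

**3. Nonexistence.** In this section $W=1$ and $b(z)=1-e^{-z}$. The target is a centered Gaussian process with continuous paths. Its coordinates are independent, with common covariance $\Gamma(s,t)$, and $\Gamma(t,t)>0$. For $z=(y,t)$ the process

$$X^z_s=X_s+\frac{\Gamma(s,t)}{\Gamma(t,t)}(y-X_t)$$

has the law of $X$ given $X_t=y$. Thus

$$d(\psi,y,t)=p_t(y)\,E\,e^{-\zeta^z(\psi)},\qquad\zeta^z(\psi)=\int_0^T\psi(X^z_s,s)\,ds.\tag{14}$$

Both constructions shrink the support of a plan while hardly changing its kernel. The following lemma shows that this suffices.

LEMMA 5. *Let $m$ satisfy (B). Let $\psi_j\ge0$ be bounded functions with compact supports $A_0\supset A_1\supset\cdots$ whose measures tend to zero. Suppose that $d(\psi_j)\to d_\infty$ in $C^2$ on compact sets, that $d_\infty>0$ on $A_0$, and that*

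$$\frac1{m(t)}\int_{\mathbf R^n}d_\infty\psi_j\,dy\to1\quad\text{uniformly on }(0,T).$$

*Then there is a cost $c$ satisfying (B) for which no member of $\Psi$ is optimal.*

PROOF. The set $A=\bigcap A_j$ is compact and null. Choose a smooth $w:\mathbf Z\to[0,1]$ that vanishes exactly on $A$ and equals $1$ for large $|y|$. Choose a constant $c_0>\sup p_t(y)$, and put

$$c=(1-w)d_\infty+wc_0.$$

Then $c$ satisfies (B), $c=d_\infty$ on $A$, and $c>d_\infty$ elsewhere.

The ratios $c/d_\infty$ and $d(\psi_j)/d_\infty$ tend to $1$ uniformly on $A_j$. It follows that $\int d(\psi_j)\psi_j\to\int_0^Tm\,dt$, and that $\psi_j/(1+\epsilon_j)\in\Psi$ for some positive $\epsilon_j\to0$. By concavity, $P[\psi_j]\le(1+\epsilon_j)P^*$. For any $\psi\in\Psi$, apply (3) at $\psi_j$ and pass to the limit:

$$P[\psi]\le P^*+\int d_\infty\psi-\int_0^Tm\,dt.$$

If $\psi$ is not a.e. zero, then $\int d_\infty\psi<\int c\psi\le\int_0^Tm\,dt$. If it is, then $\int d_\infty\psi=0$. In both cases $P[\psi]<P^*$.

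We first treat smooth motion. The hypothesis below excludes the corner that a Brownian covariance has at $s=t$.

THEOREM 2. *In the setting of this section, suppose that $\Gamma(t,t)$ is $C^2$, and that $t\mapsto\Gamma(\cdot,t)$ is $C^1$ into $C[0,T]$ and $C^2$ into $L^1[0,T]$. Then for every sufficiently small constant budget $m>0$ there is a cost satisfying (B) for which no member of $\Psi$ is optimal.*

PROOF. *Step 1: rapid alternation hardly changes the kernel.* Consider nonnegative functions that are measurable in $t$ and whose $y$-derivatives of orders $0$ to $5$ obey a common bound. We claim that $d(\psi)$ is $C^2$ for such $\psi$. We claim also that if $\psi_l\to\psi$ as distributions within this class, then $d(\psi_l)\to d(\psi)$ in $C^2$ on compact sets.

Consider expressions

$$E\Big[e^{-\zeta^z(\psi)}\int_{[0,T]^r}k_z(s_1,\dots,s_r)\prod_{i=1}^r\partial_y^{\gamma_i}\psi(X^z_{s_i},s_i)\,ds\Big],\tag{15}$$

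where the $\gamma_i$ are multi-indices with $\sum|\gamma_i|\le4$, and $z\mapsto k_z$ is continuous into $L^1$. Each such expression is jointly continuous in $(z,\psi)$. Indeed, let $z_l\to z$ and $\psi_l\to\psi$. Then $X^{z_l}\to X^z$ uniformly on each sample path. Approximating the path by step functions shows that

$$\partial_y^\gamma\psi_l(X^{z_l}_s,s)\to\partial_y^\gamma\psi(X^z_s,s)\quad\text{weak}^*\text{ in }L^\infty[0,T],\qquad|\gamma|\le4.$$

Products in distinct variables $s_i$ converge in the same sense, and bounded convergence applies.

Let $M_z(s)$ and $\Gamma_z(s,s')$ be the mean and covariance of $X^z$:

$$M_z(s)=\frac{\Gamma(s,t)}{\Gamma(t,t)}\,y,\qquad\Gamma_z(s,s')=\Gamma(s,s')-\frac{\Gamma(s,t)\Gamma(s',t)}{\Gamma(t,t)}.$$

Both are $C^1$ in $z$ in the supremum norm. For a partial derivative $\partial$ in $z$, the Gaussian interpolation formula reads

$$\partial\,EG(X^z)=E\langle DG(X^z),\partial M_z\rangle+\tfrac12E\langle\operatorname{tr}D^2G(X^z),\partial\Gamma_z\rangle.$$

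It applies to the functional in (15) with $k$ held fixed, provided $\sum|\gamma_i|\le2$. For that functional, $DG$ and $D^2G$ are measures of bounded total variation that depend continuously on the path.

Suppose then that $\sum|\gamma_i|\le2$ and that $k_z$ is $C^1$ into $L^1$. The derivative of (15) is a finite sum of expressions (15), with at most two more derivatives on $\psi$. Their kernels are constant multiples of $\partial k_z$, $k_z\,\partial M_z(s)$ or $k_z\,\partial\Gamma_z(s,s')$, where $s,s'$ are old or new integration variables and may coincide.

Start with $r=0$. The first differentiation produces the kernels $\partial M_z(s)$, $\partial\Gamma_z(s,s')$ and $\partial\Gamma_z(s,s)$. By hypothesis these are $C^1$ into $L^1$, so we may differentiate again. The claim now follows from (14).

*Step 2: restoring the budget.* Let $Q=[0,7]^n$. Let $\phi\ge0$ be bounded, supported in $Q\times[0,T]$, and of positive mass at each time. Suppose that $d(\phi)\ge\frac34p_t$ on $Q\times[0,T]$. For functions $f(t)$ with $\|f\|_\infty\le\log2$, put

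$$\mathcal Tf(t)=\log m-\log\int d(e^f\phi,y,t)\,\phi(y,t)\,dy.$$

Write $\zeta=\zeta^z(e^f\phi)$, with $y\in Q$. Jensen's inequality gives $Ee^{-\zeta}\ge9/16$. The derivative of $\log d(e^f\phi,y,t)$ with respect to $f$ therefore has norm at most

$$\frac{E[\zeta e^{-\zeta}]}{Ee^{-\zeta}}\le\frac{16}{9e}<\frac23.$$

So if $3\|\mathcal T0\|_\infty\le\log2$, the contraction principle gives a fixed point with $\|f\|_\infty\le3\|\mathcal T0\|_\infty$. The plan $\psi=e^f\phi$ then satisfies

$$\int d(\psi,y,t)\,\psi(y,t)\,dy=m\quad\text{for all }t.\tag{16}$$

*Step 3: the construction.* Let $\varphi$ be the density of the sum of seven independent uniform points of $[0,1]^n$. It is $C^5$ and has support $Q$. Put $\varphi_j(y)=2^{jn}\varphi(2^jy)$. By separating the first binary digits of the uniform points, we see that $\varphi_j$ is a convex combination of finitely many translates of $\varphi_{j+1}$. Each of these is supported within the support of $\varphi_j$.

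We construct plans

$$\psi_j(y,t)=\ell_j(t)\,\varphi_j(y-x_j(t)),$$

with $x_j$ a step function and $\ell_j$ positive and bounded. They will have nested supports, satisfy (16), and satisfy $d(\psi_j)>\frac34p_t$ on $Q\times[0,T]$.

To start, take $\phi=m\varphi/\int p_t\varphi\,dy$. Its exposures are at most $Cm$, so for small $m$ Step 2 yields $\psi_0$.

Given $\psi_j$, split $\varphi_j$ as above and write

$$\psi_j(y,t)=\sum_iw_i(t)\,\phi_i(y,t),\qquad w_i\ge0.$$

Here $\phi_i(\cdot,t)$ is a multiple of a translate of $\varphi_{j+1}$, normalized by $\int d(\psi_j)\phi_i\,dy=m$. By (16), $\sum w_i=1$.

Divide $[0,T]$ into $l$ equal intervals. Divide each of these into consecutive pieces, the length of the $i$th piece being the integral of $w_i$ over the interval. Let $\phi^l$ equal $\phi_i$ on the $i$th pieces. Then $\phi^l\to\psi_j$ as distributions, with derivative bounds independent of $l$.

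By Step 1, $d(\phi^l)\to d(\psi_j)$ uniformly on $Q\times[0,T]$. So Step 2 applies to $\phi^l$ for large $l$, and its corrections $f_l$ tend to zero uniformly. Hence Step 1 applies to $e^{f_l}\phi^l$ as well. Let $\psi_{j+1}=e^{f_l}\phi^l$, with $l$ so large that the strict lower bound on $d$ persists and

$$\|d(\psi_{j+1})-d(\psi_j)\|_{C^2(\{|y|\le j+1\}\times[0,T])}\le2^{-j}.\tag{17}$$

The kernels converge in $C^2$ on compact sets, and the support of $\psi_j$ has measure $T(7/2^j)^n$. With (16) and the lower bound on $d$, this verifies the hypotheses of Lemma 5 and proves the theorem.

We next treat rough motion.

THEOREM 3. *In the setting of this section, suppose that $X$ is stationary, and that its coordinates have a spectral density bounded below by a positive multiple of $(1+|\omega|)^{-1-\alpha}$, where $0<\alpha<1$. Then there are $c$ and $m$ satisfying (B) for which no member of $\Psi$ is optimal.*

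PROOF. We first recall the standard bound on conditional variance (see [7]). For one coordinate of $X$ and $0<\delta\le T$,

$$\operatorname{Var}(X_s\mid X_{s_1},\dots,X_{s_r})\ge C^{-1}\delta^\alpha\quad\text{if all }|s_i-s|\ge\delta.\tag{18}$$

To prove it, take a smooth function $\chi$ supported in $(-1,1)$ with $\chi(0)=1$. For any coefficients $a_i$,

$$1=\frac1{2\pi}\int\Big(1-\sum_ia_ie^{i\omega(s_i-s)}\Big)\,\delta\hat\chi(\delta\omega)\,d\omega.$$

The Cauchy–Schwarz inequality with the spectral density gives $1\le C\delta^{-\alpha}\operatorname{Var}(X_s-\sum a_iX_{s_i})$, which is (18).

Fix a smooth $k:\mathbf R\to[0,1]$ that is positive exactly on $(0,T)$. We consider plans $k(t)f(y)$ with $f\ge0$ bounded. Let $\rho$ be the correlation function and $p$ the stationary density. Expanding (14) and using stationarity, we have

$$d(kf,y,t)=p(y)\sum_{r\ge0}\frac{(-1)^r}{r!}\int_{[-T,T]^r}\prod_{i=1}^rk(t+s_i)\;Q_s(y)\,ds,\tag{19}$$

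$$Q_s(y)=(f^{\otimes r}*g_s)(\rho(s_1)y,\dots,\rho(s_r)y).$$

Here $g_s$ is the normal density of the vector $(X_{s_i}-\rho(s_i)X_0)_{i\le r}$.

Let $\Sigma$ be its covariance matrix, and let $\delta(s)$ be the least gap among $0,s_1,\dots,s_r$. The diagonal entries of $\Sigma^{-1}$ are reciprocals of conditional variances, so they are at most $C\delta(s)^{-\alpha}$ by (18). Thus the first and second partial derivatives of $g_s$ have $L^1$ norms at most $C\delta(s)^{-\alpha/2}$ and $C\delta(s)^{-\alpha}$, respectively. For $r\ge1$, all derivatives of $Q_s$ of order at most two are therefore bounded by

$$Cr^2\,\|f\|_\infty^r\,\delta(s)^{-\alpha}.$$

Since $\alpha<1$, summing over pairs of times gives $\int\delta(s)^{-\alpha}ds\le Cr^2(2T)^r$. Time derivatives in (19) fall only on $k$, and cost at most another factor $Cr^2$. So (19) may be differentiated twice, and $d(kf)$ is $C^2$.

Suppose that $f_l\to f$ weak$^*$ in $L^\infty$. Then the tensor powers converge weak$^*$, so $Q_s$ converges in $C^2$ on compact sets for a.e. $s$. By dominated convergence, $d(kf_l)\to d(kf)$ in $C^2$ on compact sets.

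Now choose integers $l_1<l_2<\cdots$. Let $f_j$ be the uniform probability density on those points of $[0,1]^n$ whose first coordinate has binary digit $0$ in places $l_1,\dots,l_j$. Put $\psi_j=kf_j$. As $l_{j+1}\to\infty$, we have $f_{j+1}\to f_j$ weak$^*$. We can therefore choose the $l_j$ in turn so that (17) holds and $d(\psi_j)>\frac12d(\psi_0)$ on $[0,1]^n\times[0,T]$.

The supports are nested and have measure $2^{-j}T$. The measures $f_j\,dy$ converge weakly to a probability measure $\mu$. Put

$$m(t)=k(t)\int d_\infty(y,t)\,\mu(dy).$$

This budget satisfies (B). Since $d_\infty$ is positive and uniformly continuous on $[0,1]^n\times[0,T]$, the remaining hypothesis of Lemma 5 holds too. This proves the theorem.

**4. Examples.** In the applications of Theorem 1 below we assume (A), (B) and (C), so that only (D) needs checking. The optimal plan then satisfies the conditions of [16]: for some function $\lambda$ we have $d(\psi^*,y,t)\le\lambda(t)c(y,t)$ a.e., with equality where $\psi^*>0$.

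*An arbitrary random track.* Let $X_t=\xi+Y_t+\sigma B_t$ and $W=1$. Suppose that $Y$ is independent of $(\xi,B)$, has absolutely continuous velocity, and satisfies

$$E\Big[|Y_0|^2+|\dot Y_0|^2+\int_0^T|\ddot Y_t|^2dt\Big]<\infty.$$

Take $\beta=\dot Y$ and $S^h=S$. Then (5) follows from

$$\int_0^T|\dot Y_{\theta_h(t)}-\dot Y_t|^2dt\le Ch^2\int_0^T|\ddot Y_t|^2dt.$$

Nothing else is required of the law of $Y$.

*Course changes, multistate and survivor search.* Let a hidden state $\Lambda_t$ change at the points of a Poisson process of constant rate. The successive states may form any random sequence that, together with $x_0$, is independent of those points. This includes every homogeneous Markov chain with finitely many states. Let $\beta=\beta_0(y,\Lambda_t)$ and $W=w(\Lambda_t)$.

Define $S^h$ by moving each Poisson point $t$ to $\theta_h(t)$. The difference in (5) is then zero. The Poisson intensity is multiplied by $1+O(|h|)$, which changes the law by $O(|h|)$ in Hellinger distance. So (D) holds. Survivor search is the case of an absorbing state in which $w=0$.

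*Mean time and expected return.* Let $P_t$ be the probability of detection by time $t$, in a model satisfying (D). Minimizing the mean time to complete the search means maximizing $T^{-1}\int_0^TP_t\,dt$. This is the detection probability obtained by multiplying $W(t)$ by $1_{\{t\le\tau\}}$, where $\tau$ is an independent deadline, uniform on $[0,T]$. The law of $\theta_h(\tau)$ is within Hellinger distance $O(|h|)$ of that of $\tau$, so (D) is preserved.

The same argument treats a $C^2$ reward $R(t)$ for detection at time $t$, where $R'<0$, $R(T)\ge0$, and failure earns nothing. The deadline then has density proportional to $-R'$ and an atom at $T$.

*Integrated Ornstein–Uhlenbeck motion.* Let

$$X_t=\xi+\int_0^tU_s\,ds+\sigma B_t,$$

where $U$ is a stationary Ornstein–Uhlenbeck velocity. Take $U$ and $\xi$ centered and isotropic, take $U,\xi,B$ independent, and let $W=1$ and $b(z)=1-e^{-z}$.

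Define $U^h_{\theta_h(t)}=a_h(t)U_t$. Then (5) holds, and the Girsanov computation of Lemma 1, applied to $U$, gives the Hellinger bound. So Theorem 1 applies when $\sigma>0$. When $\sigma=0$ the covariance satisfies the hypothesis of Theorem 2. Thus an optimal allocation function exists for all data satisfying (B) if and only if $\sigma>0$.

Theorem 2 also covers a target with constant normal velocity and normal initial position. It covers fractional Brownian motion of Hurst index greater than $\frac12$ as well, if that motion starts before the search does.

*A target of variable roughness.* Our last example combines all three theorems.

COROLLARY. *Let $X$ be a centered Gaussian target in $\mathbf R^n$ whose coordinates are independent with covariance $\exp(-|t-s|^\alpha)$, where $0<\alpha\le2$. Let $W=1$ and $b(z)=1-e^{-z}$. An optimal allocation function exists for every $c$ and $m$ satisfying (B) if and only if $\alpha=1$.*

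PROOF. For $\alpha=1$ we have $dX_t=-X_t\,dt+\sqrt2\,dB_t$ with $X_0$ standard normal. Theorem 1 applies, with $S^h=S$.

For $\alpha>1$, the function $e^{-|t|^\alpha}$ has a locally absolutely continuous derivative. Since translation is continuous in $L^1$, Theorem 2 applies.

For $\alpha<1$, the spectral density is the symmetric stable density of index $\alpha$. It is positive, continuous, and asymptotic to a positive multiple of $|\omega|^{-1-\alpha}$. So Theorem 3 applies.
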